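# Learning from Voluntary Corrections: Minimax Guarantees without Edits at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

People who check labels are more likely to respond when a label is wrong. The known rate for learning from partially corrected labels (PCL) excludes this behavior, because it assumes that all items are reviewed with the same probability. We remove that assumption. Suppose correct and incorrect labels are reviewed at unknown rates $a\le b$. For a pool of size $N$, noise rate $\tau$ and a correction class of log-cardinality $d$, we obtain excess risk of order
$$\sqrt{\frac{\tau d}{Nb}}+\frac d{Nb}+\frac1{\sqrt{Na}},$$
plus the usual pool term. The cost of the unknown selection bias is therefore free of dimension. The bound holds for binary classification with $\tau$ bounded below $1/2$, even when the correction posterior is not identifiable. It also holds for any number of classes and any bounded loss when $\tau\le1/2$ and the Bayes error is at most $\tau/2$. We determine the binary minimax rate, including its transition to $(Na)^{-1/4}$ as $\tau\to1/2$. Finally, we let both review rates be unknown functions of the instance. Given a model for the noisy labels, the Bayes classifier remains learnable without a rank condition, with optimal exponents $1/2$, $1/4$ and $1/3$ in three regimes.

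## 1 Introduction

Many datasets are maintained by showing existing labels to people and logging their confirmations and edits. Anonymous (2026), henceforth *the PCL paper*, formalizes learning from such logs. Its Theorem 3 identifies the clean distribution under coverage and *edits at random* (EAR): given the instance and its noisy label, review is independent of the clean label. Its Theorem 4 gives excess risk
$$O\Big(\sqrt{d_{\mathcal G}/n_{\rm e}}+\sqrt{\mathrm{Comp}(\mathcal F)/N}\Big)\tag{1}$$
from $n_{\rm e}$ reviews, provided the review probability is constant.

Voluntary review violates EAR, since errors attract attention. The PCL paper studies this failure by reviewing wrong labels several times as often as right ones (its Appendix B.5). It repairs the bias when the multiplier is known, and otherwise gives sensitivity intervals that do not shrink with more data. Methods for nonignorable missingness can estimate such a multiplier under rank or completeness conditions (d'Haultfoeuille, 2010; Wang et al., 2014). Their guarantees deteriorate as those conditions approach failure.

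We show that classification can avoid this deterioration. The multiplier is hard to estimate when mislabeled items resemble correctly labeled ones. In that case, for binary labels, correction mostly rescales risk differences and has little effect on the best predictor. The two effects cancel if the learner uses the *smallest* noise rate compatible with the log.

Our main result, Theorem 3, recovers (1) under uniform review and extends it to an unknown, unbounded multiplier. Theorem 5 treats review rates that vary with the instance and need not belong to any model. Section 3 gives lower bounds, and all proofs are in Appendix A.

## 2 Learning from Voluntary Corrections

### 2.1 Setting and Review Mechanism

Let $\mathcal Y=\{1,\dots,K\}$. Each item has an instance $X$, a noisy label $\tilde Y$, a clean label $Y$ and a review indicator $O$. Write $Z=(X,\tilde Y)$. The learner sees i.i.d. copies of $(Z,O,OY)$. The clean, noisy and correction posteriors are
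$$\eta_y(x)=\mathbb P(Y=y\mid x),\qquad \mu_j(x)=\mathbb P(\tilde Y=j\mid x),\qquad g_y(z)=\mathbb P(Y=y\mid z).$$
The *table at $x$* is the law of $(\tilde Y,Y)$ given $X=x$. The noise rates are $\tau_x=\mathbb P(Y\ne\tilde Y\mid x)$ and $\tau=\mathbb E\tau_X$.

For a loss $\ell\in[0,1]$ and a predictor class $\mathcal F$, put $R(f)=\mathbb E\,\ell(f(X),Y)$. Let $\mathfrak R_N=\sum_y\mathfrak R_N(\ell_y\circ\mathcal F)$ be the Rademacher term of the PCL paper, where $\ell_y\circ\mathcal F=\{x\mapsto\ell(f(x),y):f\in\mathcal F\}$. Let $R^*$ be the Bayes risk for the zero-one loss.

**Assumption 1 (Error-triggered review).** *There are unknown functions $a,b$ with values in $(0,1]$ such that*
$$\mathbb P(O=1\mid x,\tilde y,y)=\begin{cases}a(x),&y=\tilde y,\\ b(x),&y\ne\tilde y.\end{cases}$$
*Review is* homogeneous *if $a$ and $b$ are constants.*

The rate (1) concerns the homogeneous case with $a=b$. We call a review a *confirmation* if $Y=\tilde Y$ and an *edit* otherwise.

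Each stage of our procedures uses a fresh sample of size $N$. There are at most four stages, so splitting one pool costs a factor of at most four in sample size. The constants $C,c$ and those hidden in $\lesssim$ are absolute. We assume the usual measurability conditions and the existence of empirical minimizers.

### 2.2 From Identifying Distributions to Identifying Decisions

Ignoring the selection can cost constant excess risk. Take one instance whose noisy label is always $1$ and whose clean label is $2$ with probability $1/4$. If $b=5a$, then $5/8$ of the reviews are edits. A model fitted to the reviews predicts label $2$ and has excess risk $1/2$.

The unreviewed items contain information about this bias. Suppose more generally that the propensity is $\pi_{\kappa(\tilde y,y)}(x)>0$, where $\kappa$ is a known map from label pairs to types. Define the observable matrix
$$M_{jc}(x)=\mathbb P\big(\tilde Y=j,\ \kappa(\tilde Y,Y)=c,\ O=1\mid x\big).$$

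**Theorem 2 (Identification without EAR).**

*(i) If the nonzero columns of $M(x)$ are linearly independent, the table at $x$ is identified. If they are dependent and every $\pi_c(x)<1$, it is not.*

*(ii) Under Assumption 1, among models with $\tau_x<1/2$ and $\max_y\eta_y(x)>1/2$, the Bayes label at $x$ is identified whatever the rank of $M(x)$. For $K\ge3$, the threshold on $\max_y\eta_y(x)$ cannot be lowered.*

Part (i) is the classical shadow-variable argument applied to correction logs. EAR is the case $\kappa(j,y)=j$, in which $M(x)$ is diagonal, so (i) contains the identification theorem of the PCL paper. Part (ii) is specific to corrections: where the log fails to identify the table, the noisy labels already give the right decision.

### 2.3 Learning with Unknown Review Rates

In this section review is homogeneous and $a\le b\le\Lambda a$ for a known $\Lambda\in[1,\infty]$. The choice $\Lambda=\infty$ imposes no bound on the multiplier.

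Let $P$ be the law of $Z$. Let $S$ and $Q$ be its laws given $Y=\tilde Y$ and $Y\neq\tilde Y$, chosen arbitrarily if the event is null. Confirmations are draws from $S$, edits are draws from $Q$, and
$$P=(1-\tau)S+\tau Q.$$
The distance $\Delta=\mathrm{TV}(Q,P)$ measures how well this equation determines $\tau$. Fix $\delta\in(0,1)$, and set $L=\log(15/\delta)$ and $\lambda(m)=\min\{1,\sqrt{L/m}\}$, with $\lambda(0)=1$.

**Stage 1: predict the edits.** For $y\ne\tilde y$, the probability of an edit to $y$ is $r_y(z)=b\,g_y(z)$. Put $r_{\tilde y}(z)=0$. Estimating $r$ is a fully observed supervised problem. Let $\hat r\ge0$ be any estimate with $\hat r_{\tilde y}(z)=0$, and write
$$\mathcal E=b^{-1}\,\mathbb E\|\hat r(Z)-r(Z)\|_1 .$$

**Stage 2: bound the noise rate from below.** Suppose a fresh sample contains $n_0$ confirmations and $n_1$ edits, and let $n_{\rm e}=n_0+n_1$. Let $\hat P,\hat S,\hat Q$ be the empirical laws, chosen arbitrarily for an empty sample. Let $\mathcal A$ consist of the sets $\{z:\|\hat r(z)\|_1>v\}$, $v\in\mathbb R$. Define $\hat\tau$ as the smallest $u\in[0,1]$ satisfying
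$$\sup_{A\in\mathcal A}\big|\hat P(A)-(1-u)\hat S(A)-u\hat Q(A)\big|\le\lambda(N)+(1-u)\lambda(n_0)+u\lambda(n_1),\tag{2}$$
$$u\ge\big(n_1/n_{\rm e}-\lambda(n_{\rm e})\big)/\Lambda.\tag{3}$$
Here $0/0=0$, and $\hat\tau=0$ if no $u$ qualifies.

**Stage 3: minimize the corrected risk.** Put $\hat p=\max\{n_1,L\}/N$ and $\hat v=\hat\tau\hat r/\hat p$. For $y\ne\tilde y$ let $\hat g_y=\hat v_y/\max\{1,\|\hat v\|_1\}$, and give the remaining probability to $\tilde y$. On a fresh sample, let $\hat f\in\mathcal F$ minimize $\sum_i\sum_y\hat g_y(Z_i)\ell(f(X_i),y)$.

**Theorem 3 (Learning without EAR).** *Let $\xi=\sqrt{L/(Na)}$. With probability at least $1-\delta$,*
$$R(\hat f)-\inf_{f\in\mathcal F}R(f)\le C\,(\mathcal E+\xi+\mathfrak R_N+B),$$
*where $B$ is the smallest applicable quantity among the following:*

*(i) $\tau(1-1/\Lambda)$;*

*(ii) $\big(\xi+\mathcal E\,\mathbf 1\{\mathcal E>\tau\Delta/2\}\big)/\Delta$, if $\Delta>0$;*

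*(iii) $\min\{\xi/\gamma,\sqrt\xi\}$, if $K=2$, $\ell(\cdot,1)+\ell(\cdot,2)=1$ and $\gamma:=1/2-\tau\ge0$.*

Case (iii) includes the binary zero-one loss. The learner knows none of $a,b,\tau,\Delta$. The next result supplies Stage 1.

**Proposition 4 (Estimating the edit probabilities).** *Let $\mathcal G$ be a finite class of correction posteriors, and let $L_{\mathcal G}=\log(2|\mathcal G|/\delta)$. Using two samples of size $N$, one can construct $\hat r$ such that, with probability at least $1-\delta$,*
$$\mathcal E\lesssim\min_{q\in\mathcal G}\mathbb E\|q(Z)-g(Z)\|_1+\sqrt{\frac{\tau L_{\mathcal G}}{Nb}}+\frac{L_{\mathcal G}}{Nb}.$$

For a bounded Lipschitz parametric class, a net gives $L_{\mathcal G}=O(d_{\mathcal G}\log N)$ at fixed confidence. The logarithm disappears for any estimator of the edit outcome with squared Hellinger error $h^2=O(d_{\mathcal G}/N)$, because $b\mathcal E\le2h\sqrt{b\tau}+h^2$ by Cauchy–Schwarz.

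**Comparison with (1).** Under uniform review, take $\Lambda=1$, so that $B=0$. Let $\hat r$ be the off-diagonal part of the PCL paper's estimate, multiplied by the observed review frequency. Theorem 3 then gives (1).

For $\Lambda=\infty$, we use the following inequality, proved in Appendix A.2:
$$\Delta\ge\tfrac12(1-R^*/\tau)\qquad\text{for }0<\tau\le\tfrac12.\tag{4}$$
Suppose $g\in\mathcal G$. Assume either that $2R^*\le\tau\le1/2$, with any $K$ and any loss, or that (iii) applies with $\gamma$ bounded away from zero. At fixed confidence the excess risk is then
$$O\Big(\sqrt{\frac{\tau L_{\mathcal G}}{Nb}}+\frac{L_{\mathcal G}}{Nb}+\frac1{\sqrt{Na}}+\mathfrak R_N\Big).\tag{5}$$

The first term is about $\tau\sqrt{L_{\mathcal G}/n_1}$. Edits pay for the correction model, while confirmations pay for one scalar. Selective review can therefore help. If half of the reviews are edits, this term is of order $\tau\sqrt{L_{\mathcal G}/n_{\rm e}}$, compared with $\sqrt{\tau L_{\mathcal G}/n_{\rm e}}$ under uniform review.

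### 2.4 Instance-Dependent Review

Now let $a(x),b(x)\in[\rho,\bar\rho]$ be arbitrary functions. The value $\bar\rho=1$ is allowed. We use the zero-one loss and compete with the Bayes classifier. Suppose $g\in\mathcal G$ and $\mu\in\mathcal U$ for finite classes, and put
$$\epsilon^2=\frac{\log(2|\mathcal G|/\delta)}{N\rho}+\frac{\bar\rho}{\rho}\cdot\frac{\log(2|\mathcal U|/\delta)}{N}.$$

**Theorem 5 (Unmodeled review rates).** *Suppose $\tau_x\le1/2-\gamma$ almost everywhere, with $\gamma\ge0$. In each case below, a learner given the classes, $\epsilon$ and the stated margins satisfies the bound with probability at least $1-\delta$.*

*(i) If $K=2$, then $R(\hat f)-R^*\lesssim\min\{\epsilon/\gamma,\sqrt\epsilon\}$.*

*(ii) For any $K$, if $\gamma>0$ and $\max_y\eta_y\ge1/2$ almost everywhere, then $R(\hat f)-R^*\lesssim(\epsilon/\gamma)^{2/3}$.*

*(iii) For any $K$, if $\gamma,\beta>0$ and $\max_y\eta_y\ge1/2+\beta$ almost everywhere, then $R(\hat f)-R^*\lesssim\epsilon^2/(\gamma\beta)^2$.*

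No rank condition is imposed, and the constants do not depend on $K$.

## 3 Optimality of the Guarantees

The lower bounds use the zero-one loss and apply to randomized and improper learners.

**Theorem 6 (Homogeneous review).** *Fix integers $1\le d_{\mathcal G}\le d_{\mathcal F}$, rates $0<a_0\le b_0\le1/16$, and $\bar\tau=1/2-\gamma\in(0,1/2]$. Put $\xi_0=(Na_0)^{-1/2}$. Consider homogeneous review with $a\ge a_0$ and $b\ge\max\{a,b_0\}$.*

*(i) There are binary classes with $|\mathcal G|\le2^{d_{\mathcal G}}$ and $|\mathcal F|\le2^{d_{\mathcal F}}$ such that every learner, for some model with $g\in\mathcal G$ and $\tau\le\bar\tau$, has excess risk at least $c\Psi$ with probability at least $1/8$, where*
$$\Psi=\min\Big\{\bar\tau,\ \sqrt{\frac{\bar\tau d_{\mathcal G}}{Nb_0}}+\min\Big\{\frac{\xi_0}\gamma,\sqrt{\xi_0}\Big\}\Big\}+\min\Big\{1,\sqrt{\frac{d_{\mathcal F}}N}\Big\}.$$
*For all classes of these sizes, excess risk $O(\Psi)$ is attainable at any fixed confidence.*

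*(ii) For $K=3$ and each $\Delta\in[0,1/20]$, there are two models with this value of $\Delta$ and with $\tau\le3/8$ such that every learner, on one of them, has $R(\hat f)-R^*\ge c\min\{1,\xi_0/\Delta\}$ with probability at least $1/8$.*

Part (ii) shows that the factor $1/\Delta$ in Theorem 3 is unavoidable beyond two classes.

**Theorem 7 (Instance-dependent review).** *Let $\rho\le1/16$ and $0\le\gamma\le1/4$. In (i) and (ii), $\mu$ is known to the learner.*

*(i) For every integer $d\ge1$, there is a problem satisfying the hypotheses of Theorem 5(i), with $|\mathcal G|=2^d$ and $\bar\rho=4\rho$, whose minimax expected excess risk is at least $c\min\{1,\epsilon_0/\gamma,\sqrt{\epsilon_0}\}$. Here $\epsilon_0^2=d/(N\rho)$.*

*(ii) Let $\gamma>0$. If integers $d\ge1$ and $k\ge8$ satisfy $\rho\le1/(2k)$ and $960N\rho\gamma^2\le dk^3$, there is a problem satisfying the hypotheses of Theorem 5(ii), with $K=3$, $|\mathcal G|=(k+1)^d$ and $\bar\rho=1$, whose minimax expected excess risk is at least $1/(128k)$.*

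*(iii) If $\mu$ is unrestricted, the minimax expected excess risk can be at least $1/10$ for every $N$, even with $K=|\mathcal G|=|\mathcal F|=2$ and $\tau_x\le2/5$.*

Part (i) matches Theorem 5(i). When $dk^3\asymp N\rho\gamma^2$, part (ii) matches Theorem 5(ii) up to $(\log k)^{1/3}$. That construction uses propensities whose ratio grows with $k$. We do not claim that the exponent $1/3$ is optimal when $\bar\rho/\rho$ is bounded. Part (iii) explains why Theorem 5 needs a model for $\mu$.

## 4 Related Work

**Noisy labels and trusted subsets.** Noisy labels alone leave irreducible excess risk in general (Zhu et al., 2024). Xia & Wainwright (2024) analyze training on imputed responses when responses are missing completely at random. Gu et al. (2026) sharpen semiparametric rates without a consistent propensity model, in an ignorable setting. Neither covers review that depends on the clean label. Our Stage 3 is the PCL paper's corrected objective. Theorem 3(iii) builds on the invariance of symmetric losses under uniform label flips (Ghosh et al., 2015; van Rooyen et al., 2015).

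**Nonignorable missingness.** The equation behind Theorem 2(i) is that of d'Haultfoeuille (2010); see also Wang et al. (2014). Removing an unknown propensity by conditioning, as in Theorem 5, follows the idea of Tang et al. (2003). Sportisse et al. (2023) estimate class-dependent labeling rates in semi-supervised learning, and Chen et al. (2023) exploit multiple decision-makers. Theorems 3(iii) and 5 differ in giving vanishing excess risk uniformly over families that include unidentified and weakly identified models. We know of no earlier guarantee of this kind for error-triggered review.

**Mixture proportions.** The relation $r_y=bg_y$ is the one used in positive-unlabeled learning by Elkan & Noto (2008). Stage 2 is a label-shift problem whose classes are "correct" and "incorrect." It combines a learned score, as in Lipton et al. (2018), with a lower confidence bound on a mixture weight, as in Blanchard et al. (2010) and Patra & Sen (2016). Estimating that weight accurately requires separated components. Our binary risk bound does not.

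## 5 Conclusion

Correction logs remain useful when errors trigger review at unknown rates. For homogeneous review and binary classification, the extra cost is a dimension-free term whose order we determine exactly. For instance-dependent review, the Bayes classifier can be learned even where the correction posterior is unidentified. Assumption 1 weakens the uniform review used for (1), but it does not cover propensities that depend freely on both labels. Our results are statistical and make no claim of computational efficiency.

## References

- Anonymous. Learning from partially corrected labels: A framework for human-in-the-loop data curation with statistical guarantees. arXiv:2612.37605, 2026.
- Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 2018.
- G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.
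- J. Chen, Z. Li, and X. Mao. Learning with selectively labeled data from multiple decision-makers. arXiv:2306.07566, 2023.
- X. d'Haultfoeuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 2010.
- C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.
- A. Ghosh, N. Manwani, and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 2015.
- Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
- Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- R. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. *JRSS B*, 2016.
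- A. Sportisse, H. Schmutz, O. Humbert, C. Bouveyron, and P.-A. Mattei. Are labels informative in semi-supervised learning? *ICML*, 2023.
- G. Tang, R. Little, and T. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 2003.
- B. van Rooyen, A. Menon, and R. Williamson. Learning with symmetric label noise: The importance of being unhinged. *NeurIPS*, 2015.
- S. Wang, J. Shao, and J. K. Kim. An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica*, 2014.
- E. Xia and M. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364, 2024.
- Y. Zhu, J. Zhang, A. Gangrade, and C. Scott. Label noise: Ignorance is bliss. arXiv:2411.00079, 2024.

## A Proofs

For a table at $x$, let $s$ be the law of the label given $Y=\tilde Y$. Let $e$ be the law of $(\tilde Y,Y)$ given $Y\ne\tilde Y$, with marginals $e^{\rm old}$ and $e^{\rm new}$. On a null event, choose any law with the required support. Then
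$$\mu=(1-\tau_x)s+\tau_xe^{\rm old},\qquad\eta=(1-\tau_x)s+\tau_xe^{\rm new},\qquad e^{\rm old}_y+e^{\rm new}_y\le1.\tag{6}$$
The inequality holds because an edit cannot both start and end at $y$. The *regret* of label $y$ is $\max_{y'}\eta_{y'}-\eta_y$.

### A.1 Proof of Theorem 2

**Part (i).** Let $o_{jy}=\mathbb P(\tilde Y=j,Y=y,O=1\mid x)$. The observed law at $x$ is equivalent to the pair $(o,\mu)$. The vector $w_c=1/\pi_c$ solves $Mw=\mu$, and the table has entries $w_{\kappa(j,y)}o_{jy}$. Independence determines $w$ on the nonzero columns. Cells belonging to zero columns have zero mass, so the table is determined.

Under dependence, choose $v\ne0$, supported on the nonzero columns, with $Mv=0$. For small $t\neq0$, all entries of $w+tv$ exceed one. The table $(w+tv)_{\kappa(j,y)}o_{jy}$ differs from the original and has row sums $\mu$. With propensities $1/(w+tv)_c$ it reproduces $o$.

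**Part (ii).** Here $M$ has two columns, proportional to $s$ and $e^{\rm old}$. If (i) does not identify the table, both are nonzero and $s=e^{\rm old}=\mu$. By (6), every compatible model satisfies
$$\eta_y-\tfrac12\le(1-2\tau_x)(\mu_y-\tfrac12).$$
Its majority label is therefore the unique $y$ with $\mu_y>1/2$. Sharpness is proved in Appendix A.5. ∎

### A.2 Proof of Theorem 3

Condition on $\hat r$.

**Step 1: concentration.** The Dvoretzky–Kiefer–Wolfowitz inequality says that an empirical distribution function of $m$ observations has uniform error greater than $v$ with probability at most $2e^{-2mv^2}$ (Massart, 1990). Apply it to the score $\|\hat r(Z)\|_1$, conditionally on the counts for $\hat S$ and $\hat Q$. Except with probability $6e^{-L}$, the errors of $\hat P,\hat S,\hat Q$ on $\mathcal A$ are at most $\lambda(N),\lambda(n_0),\lambda(n_1)$.

Let $p=b\tau$ and $\varphi=p/(p+a(1-\tau))$. The bounds on $b/a$ give $\tau\le\varphi$ and $\varphi/\Lambda\le\tau$. Hoeffding's and Bernstein's inequalities give, except with probability $4e^{-L}$,
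$$|n_1/n_{\rm e}-\varphi|\le\lambda(n_{\rm e}),\qquad|\hat p-p|\le\sqrt{2pL/N}+2L/N.\tag{7}$$

A binomial variable with mean at least $8L$ is below half its mean with probability at most $e^{-L}$. Apply this to $n_0,n_1,n_{\rm e}$, and use $\lambda\le1$ and $\hat p\ge L/N$ when the mean is smaller. Except with probability $3e^{-L}$,
$$\max\{(1-\tau)\lambda(n_0),\ \tau\lambda(n_1),\ \lambda(n_{\rm e})\}\le\sqrt8\,\xi,\qquad\hat p\ge p/8.\tag{8}$$

Finally, $\hat g$ is independent of the last sample. Symmetrization, contraction and bounded differences bound the uniform deviation of its corrected empirical risk by $2\mathfrak R_N+\sqrt{L/(2N)}$, except with probability $2e^{-L}$ (PCL paper, Appendix A.3).

The failure probabilities sum to $\delta$. We work on the complementary event.

**Step 2: the noise-rate estimate.** The value $u=\tau$ satisfies (2) and (3). Hence $t:=\tau-\hat\tau\in[0,\tau]$. If $\tau=0$, then $\hat g=g$ and the theorem follows, so assume $\tau>0$. From (3), (7) and (8),
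$$t\le\tau(1-1/\Lambda)+6\xi.\tag{9}$$

We have $P-(1-\hat\tau)S-\hat\tau Q=t(Q-S)$ and $Q-P=(1-\tau)(Q-S)$. Thus (2) and (8) imply
$$t\sup_{A\in\mathcal A}|Q(A)-P(A)|\le2\big[\lambda(N)+(1-\tau)\lambda(n_0)+\tau\lambda(n_1)\big]\le14\xi.$$

The density $dQ/dP$ is $w=\|r\|_1/p$. Put $\hat w=\|\hat r\|_1/p$. The set $A=\{\hat w>1\}$ belongs to $\mathcal A$. On its symmetric difference with $\{w>1\}$ we have $|w-1|\le|w-\hat w|$. Therefore
$$Q(A)-P(A)\ge\Delta-\mathbb E|w-\hat w|\ge\Delta-\mathcal E/\tau.$$
Combining the last two displays gives
$$t\Delta\le14\xi+t\mathcal E/\tau.\tag{10}$$

**Step 3: the risk that is minimized.** Define
$$R_u(f)=\mathbb E\,\ell(f(X),\tilde Y)+u\,\mathbb E\big[\ell(f(X),Y)-\ell(f(X),\tilde Y)\mid Y\ne\tilde Y\big].$$
Then $R_\tau=R$. Also, $R_{\hat\tau}$ is the risk under the posterior $g'$ whose off-diagonal part is $\hat\tau r/p$. This is a valid posterior because $\hat\tau\le\tau$.

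By (8), $|\hat p-p|/\hat p\le8$. Using this when $Np\le L$, and (7) otherwise, gives $|\hat p-p|/\hat p\lesssim\sqrt{L/(Np)}$. Hence
$$\mathbb E\Big\|\hat v-\frac{\hat\tau r}p\Big\|_1\le\frac{\tau b\mathcal E}{\hat p}+\tau\frac{|\hat p-p|}{\hat p}\lesssim\mathcal E+\xi.$$
Normalizing $\hat v$ at most doubles its distance from a subprobability vector. Restoring the diagonal entry at most doubles it again. Thus $\mathbb E\|\hat g-g'\|_1\lesssim\mathcal E+\xi$. By Step 1, every $f\in\mathcal F$ satisfies
$$R_{\hat\tau}(\hat f)-R_{\hat\tau}(f)\le\zeta:=C(\mathcal E+\xi+\mathfrak R_N).$$
Since $|R-R_{\hat\tau}|\le t$,
$$R(\hat f)-R(f)\le\zeta+2t.\tag{11}$$

Now (9) proves (i). Inequality (10) gives $t\le28\xi/\Delta$ if $\mathcal E\le\tau\Delta/2$, and $t\le(14\xi+\mathcal E)/\Delta$ in all cases. This proves (ii).

**Step 4: cancellation for binary labels.** By (11) we may assume $t>0$. Put $h_f(z)=\ell(f(x),\tilde y)$. Symmetry of the loss gives
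$$R_u(f)=u+(1-2u)Ph_f-2u(Q-P)h_f .$$
Use this at $u=\tau$ and $u=\hat\tau$ to eliminate $P(h_{\hat f}-h_f)$. Since $1-2\hat\tau=2(\gamma+t)$,
$$R(\hat f)-R(f)=\frac\gamma{\gamma+t}\big[R_{\hat\tau}(\hat f)-R_{\hat\tau}(f)\big]-\frac t{\gamma+t}(Q-P)(h_{\hat f}-h_f).$$
The right side is at most $\zeta+2t\Delta/(\gamma+t)$. Moreover, $t/(\gamma+t)\le\tau/(\gamma+\tau)=2\tau$. By (10),
$$R(\hat f)-R(f)\le\zeta+4\mathcal E+\frac{28\xi}{\gamma+t}.$$
Together with (11), this proves (iii), because $\min\{t,\xi/(\gamma+t)\}\le\min\{\xi/\gamma,\sqrt\xi\}$. ∎

**Proof of (4).** Let $H$ be the event that the Bayes classifier disagrees with $\tilde Y$. Then
$$R^*\ge(1-\tau)S(H)+\tau(1-Q(H))=\tau+(1-2\tau)P(H)-2\tau(Q-P)(H)\ge\tau-2\tau\Delta.\qquad∎$$

### A.3 Proof of Proposition 4

Let $q^*$ attain the approximation error $\varepsilon_{\mathcal G}$ in the statement. Put $p=b\tau$ and
$$\alpha=b\varepsilon_{\mathcal G}+\sqrt{pL_{\mathcal G}/N}+L_{\mathcal G}/N.$$
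We show $\mathbb E\|\hat r-r\|_1\lesssim\alpha$. With suitable constants, the concentration bounds below hold together with probability at least $1-\delta$.

**Scaling the candidates.** Let $q^\circ$ be $q$ with its entry at $\tilde y$ set to zero, and let $\tau_q=\mathbb E\|q^\circ\|_1$. On the first sample compute its empirical version $\hat\tau_q$ and the edit frequency $\tilde p$. Set $\hat b_q=\min\{1,\tilde p/\hat\tau_q\}$, with value $1$ if $\hat\tau_q=0$, and let $r^q=\hat b_qq^\circ$.

If $\tau_{q^*}\le CL_{\mathcal G}/N$, then $|\hat b_{q^*}-b|\tau_{q^*}\lesssim\alpha$. Otherwise $\hat\tau_{q^*}\ge\tau_{q^*}/2$ by Chernoff's bound, and Bernstein's inequality gives
$$|\hat b_{q^*}-b|\tau_{q^*}\le2\big(|\tilde p-p|+b\varepsilon_{\mathcal G}+b|\hat\tau_{q^*}-\tau_{q^*}|\big)\lesssim\alpha.$$
In both cases $\mathbb E\|r^{q^*}-r\|_1\lesssim\alpha$.

**Selecting a candidate.** We use Yatracos's minimum-distance argument. On the second sample, let $W_i$ be the indicator vector of the new label if item $i$ is edited, and zero otherwise. Then $\mathbb E[W_i\mid Z_i]=r(Z_i)$. Let $\hat q$ minimize
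$$T(q)=\max_\sigma\Big|\frac1N\sum_i\langle\sigma(Z_i),W_i-r^q(Z_i)\rangle\Big|,$$
where $\sigma$ ranges over the functions $\operatorname{sign}(r^{q'}-r^{q''})$ with $q',q''\in\mathcal G$. Set $\hat r=r^{\hat q}$.

Each summand in $T(q^*)$ is bounded by $2$, has mean $O(\alpha)$, and has second moment $O(p+\alpha)$. Bernstein's inequality and a union bound give $T(q^*)\lesssim\alpha$. Hence
$$\frac1N\sum_i\|\hat r(Z_i)-r^{q^*}(Z_i)\|_1\le T(\hat q)+T(q^*)\lesssim\alpha.$$
By Chernoff's bound, for all $q$ the expectation of $\|r^q-r^{q^*}\|_1$ is at most twice its empirical mean plus $CL_{\mathcal G}/N$. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 5

Write $h^2(v,v')=\int(\sqrt v-\sqrt{v'})^2$, so that $\mathrm{TV}\le h$. We use the finite-model bound for $\rho$-estimators (Baraud & Birgé, 2018). Given $N$ i.i.d. observations with density $v$ and a finite set $\mathcal V$ of densities, it selects $\hat v\in\mathcal V$ such that, with probability at least $1-\delta$,
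$$h^2(v,\hat v)\lesssim\min_{v'\in\mathcal V}h^2(v,v')+\log(2|\mathcal V|/\delta)/N.\tag{12}$$
The rule uses only the values of the candidates at the observations, so the dominating measure may be unknown.

**Step 1: estimating the observable quantities.** Apply (12), at level $\delta/2$, to a first sample of $(X,\tilde Y)$. This gives $\hat\mu$ with $\mathbb Eh^2(\mu,\hat\mu)\lesssim\log(2|\mathcal U|/\delta)/N$.

Each $q\in\mathcal G$ now defines tables $\hat\mu_j(x)q_y(x,j)$, with components $(\tau^q_x,s^q,e^q)$. For $q=g$, the Hellinger distance from the true table is $h(\mu,\hat\mu)$. The triangle inequality gives
$$\sqrt{\tau_x}\,h(e,e^g)\le\big\|\sqrt{\tau_xe}-\sqrt{\tau_x^ge^g}\big\|_2+\big|\sqrt{\tau_x}-\sqrt{\tau_x^g}\big|\le2\big\|\sqrt{\tau_xe}-\sqrt{\tau_x^ge^g}\big\|_2.$$
The same argument applies on the diagonal, so
$$(1-\tau_x)h^2(s,s^g)+\tau_xh^2(e,e^g)\le4h^2(\mu,\hat\mu).\tag{13}$$

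On a second sample, discard the noisy labels of unreviewed items. Record each item's status: unreviewed, confirmed or edited. Given $X$ and the status, the remaining observation has density $1$, $s$ or $e$, regardless of $a$ and $b$. Apply (12) to the candidates $(1,s^q,e^q)$, dominated by the true law of $(X,\text{status})$ times counting measure. The squared distance of candidate $q$ from the truth is
$$\mathbb E\big[a(X)(1-\tau_X)h^2(s,s^q)+b(X)\tau_Xh^2(e,e^q)\big].$$
By (13), this is at most $4\bar\rho\,\mathbb Eh^2(\mu,\hat\mu)$ for $q=g$.

Denote the selected components by $(\hat\tau_x,\hat s,\hat e)$, and put
$$D(x)=\mathrm{TV}(\mu,\hat\mu)+(1-\tau_x)\mathrm{TV}(s,\hat s)+\tau_x\mathrm{TV}(e,\hat e).$$
Since $a,b\ge\rho$, Cauchy–Schwarz gives $\mathbb ED(X)^2\lesssim\epsilon^2$ with probability at least $1-\delta$.

**Step 2: a path of clean posteriors.** Fix $x$. Let $\eta^u=(1-u)\hat s+u\hat e^{\rm new}$ and $\hat\Delta=\mathrm{TV}(\hat s,\hat e^{\rm old})$. From (6),
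$$\mathrm{TV}(\eta,\eta^{\tau_x})\le D,\qquad|\tau_x-\hat\tau_x|\hat\Delta\le D,\qquad\eta_y^{1/2}\le(1+\hat\Delta)/2.\tag{14}$$
For the middle inequality, its left side is the distance between $\hat\mu$ and $(1-\tau_x)\hat s+\tau_x\hat e^{\rm old}$. Compare both with $\mu$.

**Step 3: two classes.** We may assume $\epsilon\le1/4$. Set
$$\omega=\max\{\gamma,\sqrt\epsilon\},\qquad\hat u=\min\{\hat\tau_x,\tfrac12-\omega\},\qquad u=\min\{\tau_x,\tfrac12-\omega\}.$$
Predict a most likely label under $\eta^{\hat u}$.

The function $J(v)=\eta_1^v-\eta_2^v$ is affine, has slope at most $2$ in magnitude, and satisfies $|J(1/2)|=\hat\Delta$. If the prediction is suboptimal under $\eta^u$, then $J$ has a zero $v_0$ between $u$ and $\hat u$. By (14),
$$|J(u)|=\frac{|u-v_0|\hat\Delta}{1/2-v_0}\le\frac D\omega.$$
Also $|\eta_1-\eta_2-J(u)|\le2D+2(\omega-\gamma)$. The true regret is thus at most $D/\omega+2D+2(\omega-\gamma)$. Taking expectations proves (i).

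**Step 4: any number of classes.** For a threshold $\omega>0$, define the compact set
$$I=\big\{u\in[0,\tfrac12-\gamma]:\ |u-\hat\tau_x|\hat\Delta\le\omega,\ \max_y\eta_y^u\ge\tfrac12-\omega\big\}.$$
If $I$ is empty, predict arbitrarily. Otherwise let $u=\max I$ and predict a most likely label $y$ under $\eta^u$.

Suppose $D\le\omega$. Then $\tau_x\in I$, so $u\ge\tau_x$ and $(u-\tau_x)\hat\Delta\le2\omega$. By (14), the slope of $v\mapsto\eta_y^v$ is
$$\frac{\eta_y^{1/2}-\eta_y^u}{1/2-u}\le\frac{\hat\Delta/2+\omega}\gamma.$$
Moving from $u$ to $\tau_x$ therefore lowers this coordinate by at most $3\omega/(2\gamma)$. Hence $\eta_y\ge1/2-2\omega-3\omega/(2\gamma)$, and the regret is at most $(1-2\eta_y)_+\le5\omega/\gamma$.

Markov's inequality now gives
$$R(\hat f)-R^*\le5\omega/\gamma+C\epsilon^2/\omega^2.$$
Taking $\omega=(\gamma\epsilon^2)^{1/3}$ proves (ii). For (iii), take $\omega=\gamma\beta/5$. Every nonoptimal label has regret at least $2\beta$, so the prediction is optimal whenever $D\le\omega$. Only the second term remains. ∎

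### A.5 Tools for the Lower Bounds

A *specification* is a table together with its two propensities.

**Lemma 8 (Assouad's argument).** *Let $d$ instances have mass $w$ each, with any remaining mass on a fixed noiseless point. Assign to each instance one of two specifications. Suppose each label has regret at least $\alpha$ under at least one specification, and the observed conditional laws have $\chi^2$ divergence at most $1/(2Nw)$. For every learner, some assignment gives $R(\hat f)-R^*\ge dw\alpha/8$ with probability at least $1/8$.*

*Proof.* Neighboring assignments have sample KL divergence at most $1/2$, hence total variation at most $1/2$. At each instance, guess the specification under which the predicted label has regret below $\alpha$, if there is one, and guess arbitrarily otherwise. A wrong guess costs at least $w\alpha$. Under the uniform prior, each guess is wrong with probability at least $1/4$. The fraction of wrong guesses is therefore at least $1/8$ with probability at least $1/8$. ∎

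Taking $\mathcal F$ to consist of the $2^d$ Bayes classifiers turns this into a bound relative to $\mathcal F$.

**Lemma 9 (Hiding the noise rate).** *Let two tables share $\mu$ and $e$ and have noise rates $\tau_0,\tau_1\in(0,1/2]$. Suppose their confirmation laws $s^0,s^1$ are supported on $\{1,2\}$, with both entries at least $1/5$. Assign propensities $\nu/(1-\tau_i)$ to correct labels and $\nu'/\tau_i$ to errors, and assume these are at most $1/2$. Then the observed laws have $\chi^2$ divergence at most $30\nu\,\mathrm{TV}(s^0,s^1)^2$.*

*Proof.* Edit probabilities equal $\nu'e$ in both models. A confirmation of $j$ has probability $\nu s_j^i$. An unreviewed label $j\in\{1,2\}$ has probability
$$\mu_j-\nu s_j^i-\nu'e_j^{\rm old}\ge s_j^i/4\ge1/20.$$
All other probabilities agree. The divergence is thus at most $(10\nu+40\nu^2)\mathrm{TV}(s^0,s^1)^2$, and $\nu\le1/2$. ∎

**A binary pair.** Let $\tau_1=\bar\tau=1/2-\gamma$ and $\tau_0=\bar\tau-t$, with $0<t\le\bar\tau/2$. Let an edit be $1\to2$ with probability $3/4$ and $2\to1$ otherwise. Set $\mu_1-\mu_2=(\tau_0+\tau_1)/2$. By (6),
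$$\eta_1-\eta_2=\pm\frac t2,\qquad s^i_1-s^i_2=\frac{\tau_{1-i}}{2(1-\tau_i)}\in[0,\tfrac12],\qquad\mathrm{TV}(s^0,s^1)\le t(2\gamma+t).$$
Take $\nu=a_0$ and $\nu'=2b_0\bar\tau$. The propensities then satisfy $a\in[a_0,2a_0]$ and $b\in[2b_0,4b_0]$.

Place this pair on $d$ instances of mass $1/d$. Put $v=\sqrt{d/(Na_0)}$ and $t=c\min\{\bar\tau,v/\gamma,\sqrt v\}$. Then $t(2\gamma+t)\le3cv$. For small $c$, Lemmas 8 and 9 give a lower bound of order
$$\min\{\bar\tau,\ v/\gamma,\ \sqrt v\}.\tag{15}$$

**A ternary family.** Let $\mu=(1-m,m,0)$. Let an edit be $2\to1$ with probability $m+\Delta$ and $1\to3$ otherwise. Then $\mathrm{TV}(e^{\rm old},\mu)=\Delta$, and at noise rate $\tau$,
$$\eta_1=1-m+\tau(2m+2\Delta-1),\qquad\eta_2=m-\tau(m+\Delta),\qquad s_2=m-\frac{\tau\Delta}{1-\tau}.\tag{16}$$

**Sharpness in Theorem 2(ii).** Take $\Delta=0$ and $m=1/2+v$, with $v>0$ small. At $\tau=v/2$, label $2$ has probability above $1/2$. At $\tau=1/4$, the Bayes label is $1$ and has probability $1/2-v/2$. By Lemma 9, with small $\nu,\nu'$, the observed laws coincide. Letting $v\downarrow0$ rules out every threshold below $1/2$. ∎

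### A.6 Proof of Theorem 6

**Part (i), lower bound.** It suffices to treat each term separately and use the classes for the largest one.

For the selection term, use (15) with $d=1$. There is only one instance, so review is homogeneous, and $v=\xi_0$.

For the correction term, use $d_{\mathcal G}$ instances of mass $\bar\tau/d_{\mathcal G}$. Give them noisy label $1$, clean probabilities $\eta_2=1/2\pm u$ with $u\le1/4$, and propensities $a_0,b_0$. The three observed outcomes have $\chi^2$ divergence $O(b_0u^2)$. Lemma 8 with $u=c\min\{1,\sqrt{d_{\mathcal G}/(Nb_0\bar\tau)}\}$ gives order $\min\{\bar\tau,\sqrt{\bar\tau d_{\mathcal G}/(Nb_0)}\}$.

For the pool term, let $Y=\tilde Y$, so that $\mathcal G$ is a singleton. Use $d_{\mathcal F}$ equally likely instances with $\mu_1=1/2\pm u$. The divergence is $O(u^2)$. Apply Lemma 8 with $u=c\min\{1,\sqrt{d_{\mathcal F}/N}\}$.

**Part (i), upper bound.** For binary finite classes, $\mathfrak R_N\lesssim\sqrt{d_{\mathcal F}/N}$. If the first minimum in $\Psi$ equals $\bar\tau$, minimize the noisy empirical risk, whose expectation differs from $R$ by at most $\bar\tau$. Otherwise $d_{\mathcal G}/(Nb_0)\le\bar\tau$ and $\xi_0\le1$. Proposition 4 and Theorem 3(iii), with $\Lambda=\infty$, then give $O(\Psi)$.

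**Part (ii).** Use one instance from (16), with $m=3(1+\Delta)/5$ and $\tau=1/4\pm t$, where $t\le1/8$. Then
$$\eta_1-\eta_2=\pm t(3m+3\Delta-1),\qquad\eta_3\le3/20,\qquad\mathrm{TV}(s^0,s^1)\le6t\Delta.$$
Every label has regret at least $4t/5$ in one of the two models. Apply Lemmas 8 and 9 with $\nu=a_0$, $\nu'=b_0$ and $t=c\min\{1,\xi_0/\Delta\}$. ∎

### A.7 Proof of Theorem 7

**Part (i).** Apply (15) with $a_0=b_0=\rho$, noting that $\bar\tau\ge1/4$.

**Part (ii).** In (16), choose
$$m=\frac12+\frac1k,\qquad\tau_0=\frac1{2k},\qquad\tau_1=\frac12-\gamma,\qquad\Delta=\frac\gamma{k\tau_1}\le\frac{4\gamma}k.$$
Under $\tau_0$ we have $\eta_2\ge1/2+1/(2k)$, so every other label has regret at least $1/k$. Under $\tau_1$ we have $\eta_1=1/2$ and $\eta_2\le15/32$, so label $2$ has regret at least $1/32$.

With $\nu=\rho$ and $\nu'=\rho/2$, all propensities lie in $[\rho,1/2]$. Since $\mathrm{TV}(s^0,s^1)\le\Delta$, Lemma 9 bounds the divergence by $480\rho\gamma^2/k^2$.

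Take $d$ blocks of $k$ instances, all equally likely. Independently in each block, with probability $1/2$ use $\tau_0$ everywhere. Otherwise use $\tau_1$ at one uniformly chosen instance and $\tau_0$ at the rest. There are $(k+1)^d$ assignments.

Fix all other blocks. Let $\mathbb P_0$ be the law of the sample when the current block has no exceptional instance, and $\mathbb P_j$ its law when $x_j$ is exceptional. Their KL divergence is at most $480N\rho\gamma^2/(dk^3)\le1/2$. Hence
$$\mathbb P_0(\hat f(x_j)\ne2)+\mathbb P_j(\hat f(x_j)=2)\ge\tfrac12.$$
The regret at $x_j$, averaged over the prior, is at least
$$\frac12\cdot\frac1k\,\mathbb P_0(\hat f(x_j)\ne2)+\frac1{2k}\cdot\frac1{32}\,\mathbb P_j(\hat f(x_j)=2)\ge\frac1{128k}.$$
Averaging over the instances proves the claim.

**Part (iii).** Let $X$ be uniform on $10N$ points, and let $\tilde Y=\phi(X)$ for a uniformly random binary function $\phi$. Draw $i\in\{1,2\}$ uniformly and independently. In model $i$, noisy label $i$ is wrong with probability $1/10$, and the other noisy label is wrong with probability $2/5$. This gives two correction posteriors. Set $a(x)=\rho/(1-\tau_x)$ and $b(x)=\rho/\tau_x$.

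Given $\phi$, the observed law does not depend on $i$. At an unseen instance, the clean label is therefore a fair coin given the data. Every learner has average risk at least $\frac12\cdot\frac9{10}=0.45$. The constant predictor $i$ has average risk $\frac12(\frac1{10}+\frac35)=0.35$. Taking $\mathcal F$ to be the two constants gives excess risk at least $1/10$. ∎
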